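\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{\bf Identifiable but Inconsistent: Trend Filtering with Adaptive Stochastic Volatility Can Miss the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian Trend Filter with Adaptive Stochastic Volatility (BTF-ASV) of Cho and Matteson places Dynamic Shrinkage Processes (DSP) on the differences of both the mean and the log-variance of a time series. The model is identifiable, and its authors ask whether the data suffice to separate the two components. We show that the posterior can fail to separate them however long the series is. Suppose that the errors are Gaussian given an exogenous log-variance which is stationary, ergodic, unbounded above, and has all exponential moments, as in classical and Markov-switching Stochastic Volatility. Suppose also that the autoregressive coefficient of the volatility DSP is kept away from $-1$, as it is for the horseshoe. Then the posterior distribution of the trend is inconsistent, and so is its posterior mean, even when the true trend is zero. This holds for all differencing orders, with the global scales learned from the data. The restriction on the coefficient is not needed if the true log-variance fluctuates strongly enough. Fixing the global scale of the trend prior at a negative power of the sample size does not restore any polynomial contraction rate. The cause is a pole in the marginal likelihood of the residuals, created by the heavy tails of the log-variance prior.
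\end{abstract}

\section{Introduction}\label{sec:intro}
Many time series in economics and the natural sciences change in level and in variability at the same time. A Bayesian analysis usually models both, in the expectation that a better description of the variance will improve the estimate of the mean. Global-local shrinkage priors on differences are a standard choice for the mean \citep{faulkner,dsp}, and they have also been applied to the log-variance \citep{huber}. \citet{asv} combine the two uses in the Bayesian Trend Filter with Adaptive Stochastic Volatility (BTF-ASV), in which each component has its own Dynamic Shrinkage Process (DSP). They give an identifiability theorem and leave open the question of \emph{practical identifiability}, that is, whether the data can tell changes in the mean from changes in the variance.

Existing theory covers parts of this problem. Horseshoe priors on differences recover a piecewise constant mean when the variance is constant \citep{banerjee}. With heteroskedastic errors, posterior rates are available when the variance is a smooth function \citep{hu,jeong}. Neither setting includes Stochastic Volatility (SV), where the variance receives a new shock at each time and cannot be estimated consistently. The mean is still easy to estimate under SV, for example by local averaging.

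We prove that BTF-ASV does not estimate it. Take data from a stationary Gaussian SV model, with or without Markov switching, and a mean that is identically zero. Let the volatility prior be the horseshoe, or any DSP whose autoregressive coefficient is kept away from $-1$, and use the hyperpriors of \citet{asv} for the remaining parameters. Then there is $r>0$ such that, with probability tending to one, all but $e^{-rT}$ of the posterior mass lies on trends that are wrong by more than $r$ at more than $rT$ of the $T$ time points. The posterior mean is inconsistent too. If the true log-variance fluctuates strongly enough, no restriction on the coefficient is needed, and the conclusion holds with all of their hyperpriors unchanged. It also holds for log-variance priors with Student-$t$ increments of fixed scale, even for homoskedastic data.

The following heuristic describes the mechanism. A heavy-tailed prior allows the log-variance to plunge at a single time. Once the log-variance is integrated out, a small residual $z$ therefore contributes a factor close to $1/|z|$ to the likelihood. In a block of $\ell$ observations, about $\ell d$ errors have size comparable to $d$, and their signs are unbalanced by about $\sqrt{\ell d}$. Moving the trend by $d$ toward the majority raises the log-likelihood by order $\sqrt{\ell d}$. The bias costs order $\ell d^2$, and the prior charges order $\log\ell$ for the break. For small $d$ and $\ell=d^{-3/2}$ the gain is the largest term, so the posterior prefers a trend with a break every $\ell$ observations. The main difficulty in a proof is that the marginal likelihood does not factorize and the limiting behavior of its hyperparameters is unknown.

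Several earlier results are related. \citet{diaconis} obtain inconsistent Bayes estimates of location from a Dirichlet prior on the error distribution and a specially constructed truth. \citet{finocchio} obtain an inconsistent posterior for a variance when the means are nuisance parameters. The closest example is that of \citet{grunwald}, in which a regression posterior overfits because the model ignores heteroskedasticity. Here the observation equation is correct, and the failure comes from the way heteroskedasticity is modeled. Singular likelihoods for Gaussian mixtures go back to \citet{kiefer}, and their effect on the existence of posteriors is discussed by \citet{fernandez}. Our posterior is almost surely proper. The balance between $\sqrt{\ell d}$ and $\ell d^2$ is the one behind cube-root asymptotics \citep{kim}, which also arise when an irregular model is fitted to a smooth signal \citep{chernoyarov}. Comparing a square-root gain on a block with the cost of its boundary is the argument of \citet{imry}.

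Section~\ref{sec:model} sets out the model and the assumptions. Section~\ref{sec:pole} establishes the pole of the marginal likelihood, and Section~\ref{sec:joint} states the inconsistency theorems. Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app}.

\section{Methodology}\label{sec:model}
We first recall BTF-ASV, then describe the data-generating processes (DGPs), and finally list the priors that are covered.

\subsection{The Bayesian Trend Filter with Adaptive Stochastic Volatility}
A sequence $x=(x_1,\ldots,x_T)$ has a \emph{DSP prior of order $k\ge1$} if, with $x_t=0$ for $t\le0$ and $v_0=\mu$,
\begin{equation}\label{eq:dsp}
\begin{aligned}
&\omega_t:=\Delta^kx_t, && [\omega_t\mid v]\stackrel{ind}{\sim}N(0,e^{v_t}),\\
&v_t=\mu+\phi(v_{t-1}-\mu)+\eta_t, \qquad && [\eta_t]\stackrel{iid}{\sim}Z(a_1,a_2,0,1).
\end{aligned}
\end{equation}
The $Z$-distribution has density proportional to $e^{a_1u}(1+e^u)^{-a_1-a_2}$, with $a_1,a_2>0$ fixed. The choice $a_1=a_2=1/2$ is the dynamic horseshoe of \citet{dsp}, and setting $\phi=0$ as well gives the horseshoe. The hyperpriors of \citet{asv} are $\mu\sim Z(1/2,1/2,0,1)$ and $(\phi+1)/2\sim\mathrm{Beta}(10,2)$.

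BTF-ASV is the model
\begin{equation}\label{eq:model}
y_t=\beta_t+\exp\{h_t/2\}\epsilon_t,\qquad[\epsilon_t]\stackrel{iid}{\sim}N(0,1),
\end{equation}
where $\beta$ and $h$ have independent DSP priors of orders $k_\beta$ and $k_h$, with hyperparameters $(\mu_\beta,\phi_\beta)$ and $(\mu_h,\phi_h)$. We write $\Pi$ for the prior and $\Pi(\cdot\mid y)$ for the exact posterior.

\subsection{Data-Generating Processes}
The data follow \eqref{eq:model} with mean $\beta^*$ and log-variance $h^*$. Put $\sigma_t=\exp\{h_t^*/2\}$, and let $w_t=\sigma_t\epsilon_t$ be the errors. Two conditions are assumed throughout.
\begin{itemize}
\item[(D1)] For fixed $M$ and $\alpha\in(0,1)$, $\max_t|\beta_t^*|\le M$ and $\sum_{t=2}^T|\beta^*_t-\beta^*_{t-1}|\le T^{1-\alpha}$.
\item[(D2)] The process $h^*$ is stationary, ergodic and independent of $\epsilon$. Its law does not depend on $T$, and $\E\exp\{p|h_1^*|\}<\infty$ for all $p$.
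\end{itemize}
For large $T$, (D1) covers $\beta^*_t=b(t/T)$ whenever $b$ is H\"older continuous or has bounded variation. Under these conditions, averaging over blocks of length about $T^{\alpha/2}$ estimates $\beta^*$ with mean squared error $O(T^{-\alpha/2})$. The failure described below is thus not caused by a lack of information.

\subsection{Priors}
Fix $\phi_*\in(0,1)$ and let $\mathcal B_\kappa=[-2\kappa,-\kappa]\times[-\phi_*,\phi_*]$. The hyperprior of $(\mu_\beta,\phi_\beta)$ may depend on $T$. We say that it \emph{reaches level $\kappa$} if it gives $\mathcal B_\kappa$ mass at least $\exp\{-\sqrt T\}$ for all large $T$. The hyperprior of \citet{asv} reaches every fixed level. So does its version with $\mu_\beta$ centered at $-\log T$.

For the volatility, we assume throughout that one of the following holds.
\begin{itemize}
\item[(V1)] The prior of $h$ is a DSP with $\mu_h\sim Z(1/2,1/2,0,1)$ and an independent $\phi_h$, which has a fixed prior on $[\phi_0,1)$ for some $\phi_0>-1$. The distribution of $h_1^*$ is unbounded above.
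\item[(V2)] The prior is as in (V1), except that $\phi_h$ has any fixed prior on $(-1,1)$. The truth is $h^*=s\,h^\circ$, where $h^\circ$ satisfies (D2) and $\P(\Delta^{k_h}h^\circ_t=0)=0$. The constant $s$ exceeds a threshold that depends on the priors and on the law of $h^\circ$.
\item[(V3)] In place of the DSP, the differences $\Delta^{k_h}h_t$ are a priori independent with a fixed bounded density that is at least $c(1+|u|)^{-C}$ for some $c,C>0$. Nothing more is assumed about $h^*$.
\end{itemize}
Case (V1) includes the horseshoe volatility prior, which is the default form of the ASV option in the \texttt{dsp} package \citep{package}. It also includes the stationary versions of DGPs 1--3 in \citet{asv}, which are SV models with one, two and three regimes. Case (V2) includes the untruncated Beta prior, with a centered Gaussian autoregression of large innovation variance as the true log-variance.

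\section{A Pole in the Marginal Likelihood}\label{sec:pole}
Let $g(z,h)$ be the $N(0,e^h)$ density at $z$, and let $h^+=\max(h,0)$ and $D=4^{k_\beta}$. For $0\le\delta\le1/2$, define
\begin{equation}\label{eq:m}
g_\delta(z,h)=g(z,h)+\delta\exp\{-h^+/2-Dz^2\},\qquad
m_\delta(z)=\int\prod_{t=1}^Tg_\delta(z_t,h_t)\,\Pi(dh).
\end{equation}
The posterior of $\beta$ is proportional to $m_0(y-\beta)\,\Pi(d\beta)$. The term in $\delta$ will account for the ability of the trend to absorb a single observation by a spike. Write $z^{t\leftarrow x}$ for the vector $z$ with its $t$th entry replaced by $x$.

\begin{theorem}\label{th:pole}
Assume (D2) and one of (V1)--(V3). There are constants $c,C,\delta_0>0$ and $K\ge1$ such that, almost surely, the following holds for all large $T$ and every $\delta\in[0,\delta_0]$. At least $cT$ indices $t$ with $1/K\le\sigma_t\le K$ satisfy
\[
\frac{m_\delta(w^{t\leftarrow x})}{m_\delta(w^{t\leftarrow K})}\ \ge\ \frac{c}{x\,\log^C(1/x)}\qquad\text{for all }0<x\le1/3.
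\]
\end{theorem}
\begin{proof}
A nearly constant log-variance fits the data exponentially worse than one that keeps moving, under either (V1) or (V2). Hence a positive fraction of the local scales stay bounded away from zero, whichever hyperparameters are learned. At such times a plunge of $h_t$ to $\log x^2$ costs only a power of $\log(1/x)$. See Appendix~\ref{app:1} for the full proof.
\end{proof}

For $\delta=0$, the ratio compares two values of the model's conditional density of one residual given the others. That density has a pole of order one, up to logarithms, while the true density is smooth.

\section{Inconsistency of Joint Trend Filtering}\label{sec:joint}
We use the neighborhoods
\[
\mathcal N_r=\big\{\beta:\ \#\{t:|\beta_t-\beta_t^*|>r\}\le rT\big\}.
\]
They ignore a small fraction of arbitrarily large errors. The set $\mathcal N_r$ contains every $\beta$ with $T^{-1}\sum_t(\beta_t-\beta_t^*)^2\le r^3$.

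\begin{theorem}\label{th:main}
Assume (D1), (D2) and one of (V1)--(V3), with any $k_\beta,k_h\ge1$. There are constants $\kappa_0$ and $C_0$ with the following property. Suppose that the hyperprior of $(\mu_\beta,\phi_\beta)$ reaches level $\kappa=\kappa_T$, where $\kappa\ge\kappa_0$ and $\kappa=o(\log^2T)$. Then, with $r=\exp\{-C_0\sqrt\kappa\}$,
\[
\P\big\{\Pi(\beta\in\mathcal N_r\mid y)\le e^{-rT}\big\}\longrightarrow1 .
\]
\end{theorem}
\begin{proof}
For a suitable $\delta$, the contribution of $\mathcal N_r$ to the marginal density of $y$ is at most $m_\delta(w)$, up to a small exponential factor. Shifting the trend by $\pm d$ on each block, in a direction chosen from the signs of the small errors, gives an exponentially larger contribution. Theorem~\ref{th:pole} supplies the scale $d$. See Appendix~\ref{app:2} for the full proof.
\end{proof}

Taking $\kappa=\kappa_0$ and $\kappa=\gamma\log T$ gives the two cases of most interest.

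\begin{corollary}
Assume (D1), (D2) and one of (V1)--(V3).
\begin{itemize}
\item[(i)] If $(\mu_\beta,\phi_\beta)$ has the hyperprior of \citet{asv}, there is a fixed $r>0$ such that $\Pi(\beta\in\mathcal N_r\mid y)\to0$ in probability.
\item[(ii)] Let $\mu_\beta=-\gamma\log T$ for some $\gamma>0$, and let $\phi_\beta$ have a fixed prior on $(-1,1)$. Then for some $C$,
\[
\Pi\Big(\frac1T\sum_{t=1}^T(\beta_t-\beta^*_t)^2\le e^{-C\sqrt{\log T}}\ \Big|\ y\Big)\to0\quad\text{in probability.}
\]
In particular, the posterior does not contract at any polynomial rate.
\end{itemize}
\end{corollary}

Conditioning the prior on $\phi_h\ge\phi_0$ shows what remains of (i) under the untruncated Beta prior when (V2) is not available. If $h_1^*$ is unbounded above, then for each $\phi_0\in(-1,1)$ there is $r>0$ with $\Pi(\beta\in\mathcal N_r,\ \phi_h\ge\phi_0\mid y)\to0$ in probability. Consistency for the trend would therefore force the posterior of $\phi_h$ to concentrate at $-1$.

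Posterior draws could in principle be far from the truth while their average is close to it. The next result excludes this. Let $\hat\beta_t$ be the posterior mean of $\beta_t$.

\begin{theorem}\label{th:mean}
Under the assumptions of Theorem~\ref{th:main} with $\kappa$ fixed, $\hat\beta$ exists almost surely and
\[
\liminf_{T\to\infty}\ \E\Big[\frac1T\sum_{t=1}^T\min\{1,|\hat\beta_t-\beta_t^*|\}\Big]>0 .
\]
\end{theorem}
\begin{proof}
Reversing the sign of $w_t$ preserves the law of the data and tilts the posterior of $\beta_t$. By Theorem~\ref{th:main}, for a positive fraction of the indices $\hat\beta_t$ cannot be close to $\beta_t^*$ both before and after the reversal. See Appendix~\ref{app:3} for the full proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under (V1)--(V3), a heavy-tailed prior on the log-variance gives the marginal likelihood a pole, and a shrinkage prior on the trend is flexible enough to exploit it. Identifiability of BTF-ASV therefore does not imply that its posterior separates the mean from the volatility. The proof uses only downward excursions of the log-variance to create the pole, so the lower tail of that prior deserves as much attention as the upper tail.

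The results have limits. They are asymptotic, the radius $r$ obtained from the proof is very small, and we make no claim about the size of the effect in samples of moderate length. They concern the exact posterior and do not account for approximations or numerical offsets in a sampler. GARCH errors and the nugget variant of ASV are not covered. For weakly fluctuating volatility, we have not ruled out that an unrestricted $\phi_h$ escapes to $-1$.

\begin{thebibliography}{99}\small
\bibitem[Banerjee(2022)]{banerjee} S.~Banerjee. Horseshoe shrinkage methods for Bayesian fusion estimation. \emph{Comput. Statist. Data Anal.}, 174:107450, 2022.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chernoyarov et~al.(2018)]{chernoyarov} O.~V. Chernoyarov, Y.~A. Kutoyants, and A.~P. Trifonov. On misspecifications in regularity and properties of estimators. \emph{Electron. J. Stat.}, 12:80--106, 2018.
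\bibitem[Cho and Matteson(2024)]{asv} J.~B. Cho and D.~S. Matteson. Smoothing variances across time: Adaptive stochastic volatility. arXiv:2408.11315, 2024.
\bibitem[Cho et~al.(2026)]{package} J.~B. Cho, D.~R. Kowal, H.~Wu, D.~S. Matteson, and T.~L.~J. Schafer. dsp: An R package for Bayesian time series modeling with the dynamic shrinkage process. arXiv:2611.07096, 2026.
\bibitem[Diaconis and Freedman(1986)]{diaconis} P.~Diaconis and D.~Freedman. On inconsistent Bayes estimates of location. \emph{Ann. Statist.}, 14:68--87, 1986.
\bibitem[Faulkner and Minin(2018)]{faulkner} J.~R. Faulkner and V.~N. Minin. Locally adaptive smoothing with Markov random fields and shrinkage priors. \emph{Bayesian Anal.}, 13:225--252, 2018.
\bibitem[Fern\'andez and Steel(1999)]{fernandez} C.~Fern\'andez and M.~F.~J. Steel. Multivariate Student-$t$ regression models: Pitfalls and inference. \emph{Biometrika}, 86:153--167, 1999.
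\bibitem[Finocchio and Schmidt-Hieber(2019)]{finocchio} G.~Finocchio and J.~Schmidt-Hieber. Bayesian variance estimation in the Gaussian sequence model with partial information on the means. arXiv:1904.04525, 2019.
\bibitem[Gr\"unwald and van Ommen(2017)]{grunwald} P.~Gr\"unwald and T.~van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Anal.}, 12:1069--1103, 2017.
\bibitem[Hu(2010)]{hu} Y.~Hu. On the convergence of Bayesian regression models. arXiv:1010.1049, 2010.
\bibitem[Huber and Pfarrhofer(2020)]{huber} F.~Huber and M.~Pfarrhofer. Dynamic shrinkage in time-varying parameter stochastic volatility in mean models. arXiv:2005.06851, 2020.
\bibitem[Imry and Ma(1975)]{imry} Y.~Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.}, 35:1399--1401, 1975.
\bibitem[Jeong and Ghosal(2020)]{jeong} S.~Jeong and S.~Ghosal. Unified Bayesian theory of sparse linear regression with nuisance parameters. arXiv:2008.10230, 2020.
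\bibitem[Kiefer and Wolfowitz(1956)]{kiefer} J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.}, 27:887--906, 1956.
\bibitem[Kim and Pollard(1990)]{kim} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 18:191--219, 1990.
\bibitem[Kowal et~al.(2019)]{dsp} D.~R. Kowal, D.~S. Matteson, and D.~Ruppert. Dynamic shrinkage processes. \emph{J. R. Stat. Soc. Ser. B}, 81:781--804, 2019.
\end{thebibliography}

\appendix
\section{Proofs of Theorems}\label{app}
The positive constants $c$ and $C$ may change from line to line. They depend on the fixed features of the priors and of the DGP, but not on $T$, $\kappa$ or $\delta$. We use only one property of the $Z$-distribution: its density $p_\eta$ satisfies $ce^{-C|u|}\le p_\eta(u)\le Ce^{-c|u|}$.

\subsection{Preliminaries}
The first lemma shows that a DSP can follow a step function closely while leaving selected times free.

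\begin{lemma}\label{lem:prior}
Let $x$ have the prior \eqref{eq:dsp} with given $(\mu,\phi)\in\mathcal B_\kappa$, where $\kappa$ exceeds a constant. Let $b\in[-M',M']^T$ change value $J$ times. For every $S\subset\{1,\ldots,T\}$ and all functions $F_t\ge0$,
\[
\int\prod_{t\in S}F_t(x_t)\prod_{t\notin S}\1\{|x_t-b_t|\le e^{-c\kappa}\}\,\Pi(dx)
\ \ge\ e^{-C\kappa(1+J+|S|)-e^{-c\kappa}T}\prod_{t\in S}\int F_t(u)e^{-4^ku^2/2}du .
\]
The constants depend only on $k,M',\phi_*,a_1,a_2$, and we may take $c\le1$.
\end{lemma}
\begin{proof}
Put $\xi=e^{-\kappa/8}$ and $n=\lceil e^{\kappa/(32k)}\rceil$. Let $R_0$ consist of $S$, the times with $b_t\ne b_{t-1}$, and the times $1,n+1,2n+1,\ldots$. Let $R$ be the union of the sets $\{t,\ldots,t+k\}$ over $t\in R_0$, within $\{1,\ldots,T\}$. Then $|R|\le(k+1)(1+J+|S|+T/n)$.

Require $v_t\in[0,1]$ on $R$ and $|v_t-\mu|\le\kappa/2$ off $R$. A transition between two times off $R$ succeeds if $|\eta_t|\le(1-\phi_*)\kappa/2$, which has probability at least $1-Ce^{-c\kappa}$. Each of the other transitions, of which there are at most $2|R|$, succeeds with probability at least $e^{-C\kappa}$.

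Given such $v$, require $|x_t-b_t|\le\xi$ on $R\setminus S$ and $|\omega_t|\le\xi$ off $R$. A maximal run of times off $R$ has length at most $n$. It is preceded by $k$ times in $R\setminus R_0$, and $b$ is constant on the run together with those times. Summing the differences $k$ times gives $|x_t-b_t|\le Cn^k\xi\le e^{-\kappa/16}$ on the run. So all the indicators in the lemma equal one.

For $t\in R$, the density of $\omega_t$ is at least $c\exp\{-\omega_t^2/2\}$. Since $\omega_t^2\le2^k\sum_i\binom ki x_{t-i}^2$, our requirements imply $\sum_{t\in R}\omega_t^2\le4^k\sum_{t\in S}x_t^2+C|R|$. Insert this bound and integrate $x_T,\ldots,x_1$ in that order. A time in $S$ contributes the stated integral, and a time in $R\setminus S$ contributes $2\xi$. A time off $R$ has $v_t\le-\kappa/2$ and contributes at least $1-e^{-\kappa/4}$, by Chebyshev's inequality. The product of the remaining factors is at least $\exp\{-C\kappa|R|-Ce^{-c\kappa}T\}$. Decreasing $c$ absorbs the term $C\kappa T/n$.
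\end{proof}

A cruder bound is also needed. Under (V1) or (V2), for any vector $b$ and any $s\ge2$,
\begin{equation}\label{eq:crude}
\Pi\big(\max_t|h_t-b_t|\le1\big)\ge\exp\Big\{-CT\log s-s^{-2}\sum_t(\Delta^{k_h}b_t)^2\Big\},
\end{equation}
where $b_t=0$ for $t\le0$ and $C$ depends only on the prior. To see this, restrict to $|\mu_h|\le1$ and require $v_t\in[2\log s,2\log s+1]$ for all $t$. This has probability at least $s^{-CT}$, and the conditional density of $h$ is then at least $\prod_t(c/s)\exp\{-\omega_t^2/(2s^2)\}$. In particular $\Pi(\max_t|h_t|\le1)\ge e^{-CT}$, which is also clear under (V3). Together with the definition \eqref{eq:m}, this gives
\begin{equation}\label{eq:basic}
\delta e^{-Dz^2}\le e^{h^+/2}g_\delta(z,h)\le1+\frac1{|z|},\qquad
m_\delta(z)\ge m_0(z)\ge\exp\Big\{-C\sum_t(1+z_t^2)\Big\}.
\end{equation}

Let $f=\log m_\delta$, on vectors with nonzero entries, and $q_t(z)=-\partial f(z)/\partial\log|z_t|$. The function $m_\delta$ is the Laplace transform of a positive measure, evaluated at $(z_1^2,\ldots,z_T^2)$. Hence $f$ is smooth, decreasing and convex in these squares. It follows that $q_t\ge0$ and
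\begin{equation}\label{eq:convex}
f(z')-f(z)\ge\frac12\sum_tq_t(z)\Big(1-\frac{z_t'^2}{z_t^2}\Big).
\end{equation}
Put $\lambda(u)=1+u^2+\log^+(1/|u|)$.

\begin{lemma}\label{lem:reg}
Let $\delta=e^{-A}$ with $A\ge1$. Then $q_t(z)\le CA\lambda(z_t)$ and $\sum_tq_t(z)\le C\sum_t\lambda(z_t)$. Moreover,
\begin{equation}\label{eq:lip}
|f(z^{t\leftarrow u})-f(z^{t\leftarrow u'})|\le CA\,\{\lambda(u)+\lambda(u')\}\min\big\{1,\big|\log|u'/u|\big|\big\},
\end{equation}
and the same bound holds for $|\log g_\delta(u,h)-\log g_\delta(u',h)|$, uniformly in $h$.
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $|h^+/2+\log g_\delta(u,h)|\le CA\lambda(u)$. This gives \eqref{eq:lip} with $1$ in place of the minimum. Dividing the $t$th entry by $\sqrt2$ in \eqref{eq:convex} then gives the bound on $q_t$, and integrating that bound gives the rest of \eqref{eq:lip}. The same argument applies to $\log g_\delta(\cdot,h)$. Finally, \eqref{eq:convex} gives $\sum_tq_t(z)\le4\{f(z/\sqrt2)-f(z)\}$, and both terms are controlled by \eqref{eq:basic} without reference to $A$.
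\end{proof}

The last lemma shows that choosing one sign for a whole block can be represented as turning individual minus signs into plus signs. The construction is a Metropolis step.

\begin{lemma}\label{lem:sign}
Let $X$ be uniform on $\{-1,1\}^N$, and let $L\ge2$. There is a random vector $X'$, obtained by turning some minus signs of $X$ into plus signs, such that:
\begin{itemize}
\item[(i)] $\chi X'$ is uniform on $\{-1,1\}^N$, where $\chi$ is an independent uniform sign;
\item[(ii)] given any $X$ with $\sum_iX_i\le L\sqrt N$, each minus sign is turned with probability at least $c/(L\sqrt N)$, where $c$ is an absolute constant.
\end{itemize}
\end{lemma}
\begin{proof}
Let $p_j=2^{-N}\binom Nj$, which is zero outside $0\le j\le N$, and fix an integer $J\ge1$. If $X$ has $j$ plus signs, then with probability $\min\{1,p_{j+J}/p_j\}$ turn $J$ uniformly chosen minus signs. The number of plus signs in $X'$ has law
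\[
p_j'=p_j+\min\{p_{j-J},p_j\}-\min\{p_j,p_{j+J}\}.
\]
Thus $p'_j+p'_{N-j}=2p_j$. As $X'$ is exchangeable, (i) follows.

If $N<100L^2$, take $J=1$. Each minus sign is turned with probability $\min\{1/(N-j),1/(j+1)\}\ge1/N\ge1/(10L\sqrt N)$. Otherwise take $J=\lfloor\sqrt N/L\rfloor$, and put $a=2L/\sqrt N\le1/5$. The hypothesis in (ii) gives $j+J\le N(1+a)/2$, so
\[
\frac{p_{j+J}}{p_j}=\prod_{i=1}^J\frac{N-j-i+1}{j+i}\ge\Big(\frac{1-a}{1+a}\Big)^J\ge e^{-5}.
\]
Each minus sign is then turned with probability at least $e^{-5}J/N$.
\end{proof}

\subsection{Theorem~\ref{th:pole}}\label{app:1}
In this subsection $k,\omega,v,\eta,\mu,\phi$ refer to the prior of $h$. Let $\mathcal L(h)=\prod_tg_\delta(w_t,h_t)$, and let $Q$ be the law of the latent variables with density $\mathcal L/m_\delta(w)$ relative to the prior. Call a set of latent configurations \emph{negligible} if, for some constant $\delta_0>0$, its $Q$-probability tends to zero almost surely, uniformly in $\delta\le\delta_0$.

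The process $(h_t^*,\epsilon_t)$ is stationary and ergodic. All bounds on empirical averages below follow from the ergodic theorem, and hold almost surely for large $T$. By \eqref{eq:basic}, $\mathcal L\le e^{CT}$ and $m_\delta(w)\ge e^{-CT}$. So there is $C'$ such that every set of prior probability at most $e^{-C'T}$ is negligible.

\step{Step 1: most latent variables are bounded.}
Call $t$ \emph{regular} if $|h_t|\le K$ and, for a DSP, also $|\eta_t|\le K$ and $1/K\le|\omega_t|e^{-v_t/2}\le K$. Under (V1) with $\phi<0$, require $|v_t-v_{t-1}|\le K$ as well. We claim that for each $\rho>0$ there is $K$ such that, outside a negligible set, at most $\rho T$ indices are irregular. It suffices to prove this for each requirement separately.

Choose $z_0>0$ so that at most $\rho T/2$ errors have $|w_t|<z_0$. The supremum $\varepsilon$ of $g_\delta(z,h)$ over $|z|\ge z_0$, $|h|>K$ and $\delta\le\delta_0$ tends to zero as $K\to\infty$ and $\delta_0\to0$. If more than $\rho T$ indices have $|h_t|>K$, then $\mathcal L\le\varepsilon^{\rho T/2}e^{CT}$. These configurations are negligible for small $\varepsilon$.

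The sequences $\eta_t$ and $\omega_te^{-v_t/2}$ are each i.i.d.\ under the prior. More than $\rho T$ violations of their bounds have prior probability at most $2^Tp_K^{\rho T}$, where $p_K\to0$ as $K\to\infty$. Finally, if $\phi_0\le\phi<0$, then $\sum_t|v_t-\mu|\le(1+\phi_0)^{-1}\sum_t|\eta_t|$. By a Chernoff bound this is at most $CT$ outside a negligible set. The claim follows.

\step{Step 2: under (V1), the log-variance keeps moving.}
We show that there are $c_1,\xi>0$ such that, outside a negligible set, at least $c_1T$ indices are \emph{active}, meaning that $|\omega_t|\ge\xi$.

Let $b=\log\E w_1^2$ and $H=\E\log g(w_1,b)$. We first find $\gamma>0$ with
\begin{equation}\label{eq:beat}
m_0(w)\ge\exp\{(H+3\gamma)T\}.
\end{equation}
Choose a bound on $|\phi|$, less than one, that has positive prior probability. Apply Lemma~\ref{lem:prior} to $h$ with this bound, a fixed large $\kappa$, the constant vector $b$, the set $S=\{t:w_t^2>C_*\kappa\}$, and $F_t=g(w_t,\cdot)$. Integrating over $[\log w_t^2,\log w_t^2+1]$ shows that each $t\in S$ contributes at least $\exp\{-C\kappa-C\log^2w_t^2\}$. If $C_*$ is a large constant, this exceeds $e\cdot g(w_t,b)$. For $t\notin S$, replacing $b$ by a value within $e^{-c\kappa}$ changes $\log g(w_t,b)$ by at most $Ce^{-c\kappa}(1+w_t^2)$. Therefore
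\[
\liminf_T T^{-1}\log m_0(w)\ge H+\P(w_1^2>C_*\kappa)-Ce^{-c\kappa}.
\]
Since $\sigma_1$ is unbounded, the probability decays more slowly than any exponential in $\kappa$. A large $\kappa$ gives \eqref{eq:beat}.

Next consider a window of $n$ consecutive indices. Take the supremum of $\sum_t\log g_\delta(w_t,h_t)$ on the window, over all $h$ whose increments in the window are at most $\theta$ in absolute value. By \eqref{eq:basic}, the product of the $g_\delta$ exceeds that of the $g$ by at most $\delta n\prod_t(1+1/|w_t|)$. Also $g(z,h+u)\le e^{|u|/2}g(ze^{-|u|/2},h)$. Hence, as $\delta,\theta\downarrow0$, the supremum decreases to the maximized Gaussian log-likelihood
\[
-\frac n2\Big\{1+\log\Big(\frac{2\pi}n\sum_tw_t^2\Big)\Big\}.
\]
After division by $n$, this tends to $H$ as $n\to\infty$. Given $\rho>0$, we can thus choose $n$, and then $\theta$ and $\delta_0$, so that the supremum at $\delta_0$ is at most $n(H+\gamma)$ with probability at least $1-\rho$.

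Suppose that fewer than $\rho T/n$ indices have $|\Delta h_t|>\theta$. Then all but $3\rho T$ of the windows meeting $\{1,\ldots,T\}$ lie inside it and have log-likelihood at most $n(H+\gamma)$. On the other windows, bound each term by $\log(1+1/|w_t|)$. Each index lies in $n$ windows, so summing and using the Cauchy--Schwarz inequality gives $\log\mathcal L\le(H+\gamma+C\sqrt\rho)T$, where $C$ does not depend on $\rho$ or $n$. For small $\rho$, such configurations are negligible by \eqref{eq:beat}. So outside a negligible set at least $c_2T$ indices have $|\Delta h_t|>\theta$, where $c_2=\rho/n$.

This settles $k=1$. For $k\ge2$ and any integer $p\ge1$,
\[
|\Delta h_{t+1}|\le\frac Cp\max_{0\le i<k}|h_{t+ip}|+C_p\max_{t<u\le t+kp}|\omega_u| .
\]
Indeed, on $[t,t+kp]$ the sequence $h$ is a polynomial of degree less than $k$ plus a remainder bounded by a multiple of the last maximum. Lagrange interpolation at the points $t+ip$ bounds the increment of the polynomial. Apply Step 1 with $\rho=c_2/(4k)$, and choose $p$ with $CK/p\le\theta/2$. For at least $c_2T/2$ values of $t$, the last maximum is then at least $\xi=\theta/(2C_p)$. This gives $c_1=c_2/(2kp)$.

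\step{Step 3: under (V2), more than $2T/3$ indices are active, with $\xi=1$.}
Let $u_t=h_t-h_t^*$. The elementary bound $g(\epsilon,u)\le(1+\epsilon^{-2})e^{-|u|/2}$ gives
\[
\sigma_tg_\delta(w_t,h_t)\le(1+\epsilon_t^{-2})(1+\delta\sigma_te^{\sqrt s/2})\exp\{-\min(|u_t|,\sqrt s)/2\}.
\]
Choose $\delta_0$, depending on $s$, so that $\E\log(1+\delta_0\sigma_1e^{\sqrt s/2})\le1$. By \eqref{eq:crude} with $b=h^*$, we also have $m_0(w)\prod_t\sigma_t\ge\exp\{-CT\log s\}$. Hence $\sum_t\min(|u_t|,\sqrt s)\le CT\log s$ outside a negligible set, where $C$ does not depend on $s$.

An index $t>k$ is active if $|u_{t-i}|<\sqrt s$ for $0\le i\le k$ and $|\Delta^kh_t^\circ|>(2^k\sqrt s+1)/s$. The limiting fraction of indices that fail one of these conditions tends to zero as $s\to\infty$. This proves the claim, outside a negligible set, for large $s$.

\step{Step 4: good times.}
For $k+2<t<T-k-2$, let $G_t$ be the event that $|h_u|\le K'$ for $|u-t|\le k$ and, for a DSP, that
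\[
|\mu(1-\phi)|\le K',\qquad|v_u|\le K'\quad(t-1\le u\le t+k+1).
\]
We claim that for a large constant $K'$, at least $cT$ of these events occur outside a negligible set. Under (V3), this follows from Step 1.

For a DSP, Steps 2 and 3 give at least $cT$ indices $t$ for which $t-1$ is active and, under (V2), $t$ is active too. By Step 1 with small $\rho$, for at least half of them every index within distance $k+2$ is regular. Consider such a $t$. The differences $\omega_{t-2},\omega_{t-1},\omega_t$ are bounded, so $v_{t-2},v_{t-1},v_t$ are bounded above. Activity bounds $v_{t-1}$ below.

The value $v_t$ is also bounded below. Under (V2) this follows from activity, and under (V1) with $\phi<0$ it follows from regularity. If $\phi\ge0$, it follows from
\[
v_t=v_{t-1}+\phi(v_{t-1}-v_{t-2})+\eta_t-\eta_{t-1}.
\]
Thus $\mu(1-\phi)=v_t-\phi v_{t-1}-\eta_t$ is bounded, and the recursion bounds $v_{t+1},\ldots,v_{t+k+1}$. This proves the claim. Taking $Q$-expectations, at least $cT$ indices satisfy $Q(G_t)\ge c$.

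\step{Step 5: the plunge.}
Consider a DSP, and fix all latent variables except $h_t$ and $v_t,\ldots,v_{t+k}$ at values allowed by $G_t$. In the integral defining $m_\delta(z)$, the factors that involve the remaining variables or $z_t$ are
\[
g_\delta(z_t,h_t)\prod_{u=t}^{t+k}g(\omega_u,v_u)\prod_{u=t}^{t+k+1}p_\eta\big(v_u-\phi v_{u-1}-\mu(1-\phi)\big).
\]
Their integral over the values allowed by $G_t$ is at most $C$, for any $z_t$. Now take $z_t=x\le1/3$, put $L=\log(1/x)$, and integrate over $h_t\in[-2L,-2L+1]$ and $v_u\in[2\log L,2\log L+1]$ instead. There $|\omega_u|\le CL$, so the three kinds of factors are at least $c/x$, $c/L$ and $cL^{-C}$. The integral is at least $cx^{-1}L^{-C}$. Under (V3), only $h_t$ is integrated and the same two bounds hold.

Integrating over the fixed variables yields
\[
m_\delta(w^{t\leftarrow x})\ge cx^{-1}L^{-C}\,Q(G_t)\,m_\delta(w).
\]
For a large $K$, at least half of the indices from Step 4 satisfy $1/K\le\sigma_t\le K$ and $|w_t|\le K$. For these, $m_\delta(w)\ge m_\delta(w^{t\leftarrow K})$ by monotonicity. \qed

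\subsection{Theorem~\ref{th:main}}\label{app:2}
We condition on $h^*$, so that the $w_t$ are independent $N(0,\sigma_t^2)$ variables. For almost every path, Theorem~\ref{th:pole} holds with conditional probability one, and $T^{-1}\sum_t\sigma_t^p\to\E\sigma_1^p$ for every integer $p$. It suffices to treat such a path, by dominated convergence. The constants do not depend on the path, although the threshold beyond which $T$ is large may. Let
\[
Z=\int m_0(y-\beta)\,\Pi(d\beta),\qquad Z_r=\int_{\mathcal N_r}m_0(y-\beta)\,\Pi(d\beta).
\]
As a function of $y$, $Z$ is a positive probability density, so it is almost surely finite. We must bound $Z_r/Z$.

\step{Step 1: a lower bound for $Z$.}
Put $\zeta=e^{-c\kappa}+T^{-\alpha/2}$, with $c$ from Lemma~\ref{lem:prior}. Split $\{1,\ldots,T\}$ into consecutive blocks of length $\ell$, the last possibly shorter. There is a constant $C_1$ such that, with $\delta=e^{-C_1\kappa}$, every $\tau\in[-1,1]^T$ that is constant on blocks satisfies
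\begin{equation}\label{eq:lower}
\log Z\ge f(|w-\tau|+\zeta)-C\kappa(1/\ell+\zeta)T .
\end{equation}
Absolute values and the addition of $\zeta$ are taken entrywise. The bound is deterministic, so $\tau$ may depend on the data.

By (D1), $\beta^*$ is within $T^{-\alpha/2}$ of a step function that is bounded by $M$ and has at most $T^{1-\alpha/2}$ jumps. Let $b$ be this function plus $\tau$, and let $z=|w-\tau|+\zeta$. If $|\beta_t-b_t|\le e^{-c\kappa}$, then $|y_t-\beta_t|\le z_t$. Since $|y_t|\le z_t+M+1$, we also have
\[
\int g(y_t-u,h_t)e^{-Du^2/2}du\ge(1+De^{h_t})^{-1/2}e^{-Dy_t^2/2}\ge c\exp\{-h_t^+/2-Dz_t^2\}.
\]
The hyperprior mass of $\mathcal B_\kappa$ is at least $e^{-\zeta T}$. So Lemma~\ref{lem:prior} gives, for every $h$ and $S$,
\[
\int\prod_tg(y_t-\beta_t,h_t)\,\Pi(d\beta)\ge e^{-C\kappa(1/\ell+\zeta)T}\prod_{t\notin S}g(z_t,h_t)\prod_{t\in S}e^{-(C_1-1)\kappa-h_t^+/2-Dz_t^2}.
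\]
Multiply by $e^{-\kappa|S|}$, sum over $S$, and integrate over $h$. Because $\sum_Se^{-\kappa|S|}\le e^{\zeta T}$, this proves \eqref{eq:lower}. From now on $\delta=e^{-C_1\kappa}$, which is at most $\delta_0$ if $\kappa_0$ is large.

\step{Step 2: an upper bound for $Z_r$.}
Suppose that $r$ is below a small constant and $r=T^{-o(1)}$. We show that, with probability tending to one,
\begin{equation}\label{eq:upper}
\log Z_r\le f(w)+C\kappa r^{1/8}T .
\end{equation}
By Chebyshev's inequality, with probability tending to one at most $r^{1/4}T/2$ errors have $|w_t|\le\sqrt r$, and $\sum_t\lambda(w_t)^2\le CT$. For $\beta\in\mathcal N_r$, the set
\[
S=\{t:|\beta_t-\beta^*_t|>r\ \text{ or }\ |w_t|\le\sqrt r\}
\]
then belongs to the family $\mathcal S$ of sets of size at most $r^{1/4}T$. For $t\notin S$, Lemma~\ref{lem:reg} gives $g(y_t-\beta_t,h_t)\le g_\delta(w_t,h_t)\exp\{C\kappa\sqrt r\lambda(w_t)\}$. Hence $Z_r\le e^{C\kappa\sqrt rT}\sum_{S\in\mathcal S}U_S$, where we define
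\begin{align*}
U_S&=\iint\prod_{t\in S}g(y_t-\beta_t,h_t)\prod_{t\notin S}g_\delta(w_t,h_t)\,\Pi(dh)\,\Pi(d\beta),\\
V_S&=\int\prod_{t\in S}(1+1/\sigma_t)e^{-h_t^+/2}\prod_{t\notin S}g_\delta(w_t,h_t)\,\Pi(dh).
\end{align*}
For fixed $\beta_t$ and $h_t$, a Gaussian convolution gives
\begin{equation}\label{eq:conv}
\E g(y_t-\beta_t,h_t)\le(\sigma_t^2+e^{h_t})^{-1/2}\le(1+1/\sigma_t)e^{-h_t^+/2}.
\end{equation}
Conditioning on the errors outside $S$ shows that $\E[U_S/V_S]\le1$. So with probability at least $1-1/T$,
\[
\sum_{S\in\mathcal S}U_S/V_S\le T|\mathcal S|\le\exp\{Cr^{1/8}T\}.
\]
By \eqref{eq:basic} and the Cauchy--Schwarz inequality, every $S\in\mathcal S$ satisfies
\[
\log V_S-f(w)\le\sum_{t\in S}(C_1\kappa+Dw_t^2+1/\sigma_t)\le C\kappa r^{1/8}T .
\]
These bounds prove \eqref{eq:upper}.

\step{Step 3: the size of the shift.}
Let $K$ be as in Theorem~\ref{th:pole}, and put
\[
I=\{t:1/K\le\sigma_t\le K\},\qquad\bar q(u)=\frac1T\sum_{t\in I}\E q_t(w^{t\leftarrow u}).
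\]
We have $\int_x^Kq_t(w^{t\leftarrow u})\,du/u=f(w^{t\leftarrow x})-f(w^{t\leftarrow K})\ge0$. So Theorem~\ref{th:pole} gives, for large $T$,
\[
\int_x^K\bar q(u)\frac{du}u\ge c\log(1/x)-C\qquad(0<x\le1/3).
\]
For $t\in I$, the density of $|w_t|$ is bounded below on $[0,K]$. By Lemma~\ref{lem:reg}, $\int_0^K\bar q(u)\,du\le CT^{-1}\sum_t\E q_t(w)\le C$. The range $u\ge\kappa^{-1/2}$ therefore contributes at most $C\sqrt\kappa$ to the displayed integral.

Consider the values $d=2^{-j}\kappa^{-1/2}/3$ for integers $0\le j\le C_2\sqrt\kappa$. The intervals $[3d/2,3d]$ tile $[x,\kappa^{-1/2}]$, where $\log(1/x)\ge C_2\sqrt\kappa\log2$. If each interval contributed less than $\sqrt\kappa\,d^{1/8}$, their total would be at most $C\sqrt\kappa$, with $C$ independent of $C_2$. This is impossible for a large constant $C_2$. Thus there is a nonrandom $d$ with
\begin{equation}\label{eq:scale}
e^{-C\sqrt\kappa}\le d\le\kappa^{-1/2},\qquad\int_{3d/2}^{3d}\bar q(u)\,du\ge\sqrt\kappa\,d^{9/8}.
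\end{equation}
Set $\ell=\lceil\kappa d^{-3/2}\rceil$ and $L=\log(1/d)$. By increasing $\kappa_0$ we can make $d$ smaller than any given constant. Note also that $\kappa\le d^{-2}$, and that $1/d$ and $\ell$ are $T^{o(1)}$.

\step{Step 4: two couplings.}
Let $x$ have the law of $w$. Call $t$ a \emph{candidate} if $t\in I$ and $d/3\le|x_t|\le3d$. Given $|x|$, apply Lemma~\ref{lem:sign} to the signs of the candidates, independently in each block, and call the resulting vector $x'$. Let $\chi_t$ be an independent uniform sign, common to all $t$ in a block. By Lemma~\ref{lem:sign}(i), $(\chi_tx_t')$ has the law of $w$. We may therefore realize the errors as $w_t=\chi_tx'_t$. The shift $\tau_t=\chi_td$ then satisfies
\begin{equation}\label{eq:shift}
|w-\tau|=|x'-d| .
\end{equation}

Next let $\tilde w_t$ be the increasing function of $|x_t-d|$ that has the law of $|x_t|$. Then $f(\tilde w)$ has the law of $f(w)$, and
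\begin{equation}\label{eq:quantile}
\tilde w_t\le|x_t-d|\le\nu_t\tilde w_t,\qquad\nu_t=\exp\{d^2/(2\sigma_t^2)\}.
\end{equation}
The first inequality holds because $|x_t-d|$ is stochastically larger than $|x_t|$. For the second, the ratio of the density of $|x_t-d|/\nu_t$ to that of $|x_t|$ is
\[
u\mapsto\exp\{-(\nu_t^2-1)u^2/(2\sigma_t^2)\}\cosh(\nu_tud/\sigma_t^2).
\]
Its logarithm vanishes at zero and is concave in $u^2$. The ratio can thus cross one only once, and only downward. Hence $|x_t-d|/\nu_t$ is stochastically smaller than $|x_t|$, which proves \eqref{eq:quantile}.

\step{Step 5: the gain.}
Let $I_0=\{t:\sigma_t<d^{1/4}\}$, which is disjoint from $I$. Put $z_t=|x'_t-d|$ off $I_0$ and $z_t=\tilde w_t$ on $I_0$. If the sign at $t$ was not turned, \eqref{eq:quantile} gives $z_t^2/\tilde w_t^2\le1+2d^{3/2}$. If it was turned, then $|x'_t-d|\le|x_t-d|/2$, and so $z_t^2/\tilde w_t^2\le1/2$. By \eqref{eq:convex},
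\begin{equation}\label{eq:gain}
f(z)-f(\tilde w)\ge\frac14\sum_{t\text{ turned}}q_t(\tilde w)-d^{3/2}\sum_tq_t(\tilde w).
\end{equation}
The last sum has expectation at most $CT$ by Lemma~\ref{lem:reg}.

For $t\in I$, let $E_t=\{3d/2\le\tilde w_t\le3d,\ x_t<d\}$. On $E_t$, \eqref{eq:quantile} gives $-3d\le x_t\le-d/2$, so $t$ is a candidate with a minus sign. Given $\tilde w$, the event $x_t<d$ has probability at least $1/2$. Hence \eqref{eq:scale} gives
\[
\sum_{t\in I}\E[q_t(\tilde w)\1_{E_t}]\ge cT\sqrt\kappa\,d^{9/8}.
\]
Condition on a value of $x_t$ in $E_t$, and let $N$ be the number of candidates in its block. Then $N-1$ is a sum of independent indicators with mean at most $C\ell d$, and $\ell d\ge d^{-1/2}$. By the Chernoff and Hoeffding bounds, except with probability $\exp\{-d^{-1/2}\}+\exp\{-L^2/2\}$, we have $N\le C\ell d$ and the signs of the candidates sum to at most $L\sqrt N$. On $E_t$, Lemma~\ref{lem:reg} gives $q_t(\tilde w)\le C\kappa L\le Cd^{-2}L$. The exceptional event thus contributes at most $d^2$ to each expectation above. Lemma~\ref{lem:sign}(ii), applied conditionally on $x$, now yields
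\begin{equation}\label{eq:turned}
\E\sum_{t\text{ turned}}q_t(\tilde w)\ge\frac{cT\sqrt\kappa\,d^{9/8}}{L\sqrt{\ell d}}\ge\frac{cTd^{11/8}}L .
\end{equation}

It remains to replace $z$ by $z^\circ=|x'-d|+\zeta$, one entry at a time, using \eqref{eq:lip}. Since $|x'_t|=|x_t|$, the density of $x_t'$ is at most twice that of $x_t$. The entries in $I_0$ cost in expectation at most
\[
C\kappa\sum_{t\in I_0}\sigma_t^{-1}\le C\kappa d^4\sum_t\sigma_t^{-17}\le Cd^2T .
\]
Any other entry costs at most $C\kappa\lambda(z_t)(\zeta/z_t)^{1/2}$, which has expectation at most $C\kappa\sqrt\zeta(1+\sigma_t^2+\sigma_t^{-1})$. With \eqref{eq:gain} and \eqref{eq:turned}, we obtain
\begin{equation}\label{eq:mean}
\E f(z^\circ)-\E f(w)\ge T\big(cd^{11/8}/L-Cd^{3/2}-C\kappa\sqrt\zeta\big).
\end{equation}

\step{Step 6: conclusion.}
The Efron--Stein inequality bounds the variance of a function of independent inputs by half the sum of its expected squared changes when one input is resampled \citep[Theorem~3.1]{blm}. Take the blocks as inputs. By \eqref{eq:lip}, both $f(w)$ and $f(z^\circ)$ have variance at most $C\kappa^2\ell T=T^{1+o(1)}$. With probability tending to one, each is within $T^{3/4}\le\sqrt\zeta\,T$ of its mean.

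Combining \eqref{eq:lower}, \eqref{eq:upper}, \eqref{eq:shift} and \eqref{eq:mean}, and using $\kappa/\ell\le d^{3/2}$, we find that with probability tending to one
\[
\frac1T\log\frac Z{Z_r}\ge\frac{cd^{11/8}}{\log(1/d)}-C\big(d^{3/2}+\kappa\sqrt\zeta+\kappa r^{1/8}\big).
\]
Recall that $d\ge e^{-C\sqrt\kappa}$ and $\kappa=o(\log^2T)$. So $\kappa\sqrt\zeta\le d^{3/2}$ when $\kappa_0$ and $T$ are large. Likewise $\kappa r^{1/8}\le d^{3/2}$ for $r=e^{-C_0\sqrt\kappa}$ with $C_0$ large, and this $r$ meets the conditions of Step 2. Since $11/8<3/2$ and $d\le\kappa_0^{-1/2}$, the right side is at least $d^{3/2}\ge r$ for large $\kappa_0$. \qed

\subsection{Theorem~\ref{th:mean}}\label{app:3}
The posterior mean exists almost surely, because $|\beta_t|\,g(y_t-\beta_t,h_t)\le1+|y_t|\,g(y_t-\beta_t,h_t)$ and the marginal density of the other observations is finite almost everywhere. We again condition on $h^*$. The lower bound below does not depend on the path, so Fatou's lemma gives the unconditional statement.

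Draw the data, then a posterior sample $(\beta,h)$, and independently a uniform index $t$. Write $\bar\P$ and $\bar\E$ for this joint law and its expectation, and put $u=\beta_t-\beta_t^*$. By Theorem~\ref{th:main}, $\bar\P(|u|>r)\ge r-o(1)$, where $r$ is now fixed.

By \eqref{eq:lower} with $\tau=0$ and \eqref{eq:basic}, $Z\ge e^{-C\kappa T}$ with probability tending to one. Also $g(z,h)\exp\{z^2e^{-h}/4\}=\sqrt2\,g(z,h+\log2)$. So \eqref{eq:conv} and Markov's inequality show that, with probability tending to one, the posterior expectation of
\[
\exp\Big\{\sum_i\big(h_i^+/2+(y_i-\beta_i)^2e^{-h_i}/4\big)\Big\}
\]
is at most $e^{C\kappa T}$. The sum is therefore $O(T)$ with $\bar\P$-probability tending to one. Consequently, for a large fixed $K$ and all large $T$, the event
\[
\mathcal R=\{1/K\le|w_t|\le K,\ \ h_t\le K,\ \ (w_t-u)^2e^{-h_t}\le K\}
\]
has $\bar\P$-probability at least $1-r/32$.

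Let $Z'$ and $\hat\beta'_t$ be the values of $Z$ and $\hat\beta_t$ after the sign of $w_t$ is reversed. The reversal multiplies the likelihood by $\Gamma=\exp\{-2w_tue^{-h_t}\}$. The product $u(1-\Gamma)$ is zero or has the sign of $w_t$, so
\begin{equation}\label{eq:flip}
\big|Z(\hat\beta_t-\beta_t^*)-Z'(\hat\beta'_t-\beta_t^*)\big|=Z\,\bar\E\big[\,|u(1-\Gamma)|\ \big|\ y,t\big].
\end{equation}
We claim that there is a fixed $r'\in(0,1)$ such that, for large $T$,
\begin{equation}\label{eq:claim}
\bar\P\big(Z'\le4Z,\ |u(1-\Gamma)|\ge r'\big)\ge r/32 .
\end{equation}
By symmetry, $p:=\bar\P(Z\ge4Z')=\bar\P(Z'\ge4Z)$. If $p<r/8$, then the event $\{Z'\le4Z,\ |u|>r\}\cap\mathcal R$ has probability at least $r/2$. On it $|1-\Gamma|\ge1-\exp\{-2re^{-K}/K\}$, which gives \eqref{eq:claim}.

Suppose instead that $p\ge r/8$. The posterior mean of $\Gamma$ is $Z'/Z$. By Markov's inequality, $\Gamma\le1/2$ has posterior probability at least $1/2$ whenever $Z\ge4Z'$. So $\{Z\ge4Z',\ \Gamma\le1/2\}\cap\mathcal R$ has probability at least $r/32$. On this event either $|u|\ge1/(2K)$, or $|w_t-u|\ge1/(2K)$. In the second case $e^{-h_t}\le4K^3$, and $\Gamma\le1/2$ forces $|u|\ge(\log2)/(8K^4)$. This proves \eqref{eq:claim}.

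When $Z'\le4Z$, \eqref{eq:flip} shows that the larger of $|\hat\beta_t-\beta^*_t|$ and $|\hat\beta'_t-\beta^*_t|$ is at least
\[
\frac{r'}5\,\bar\P\big(|u(1-\Gamma)|\ge r'\ \big|\ y,t\big).
\]
The two errors have the same law. By \eqref{eq:claim}, $2\,\bar\E\min\{1,|\hat\beta_t-\beta^*_t|\}\ge rr'/160$ for all large $T$. \qed

\end{document}
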